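# The price of consistency in selective sampling

Claude

*Autonomous unpublished manuscript*

A decision-maker who consults an expert whenever past rulings leave a case open never contradicts itself. Banerjee, Halpern and Peters showed that this strategy is nearly optimal for Gaussian instances and the class of all homogeneous linear separators in $\mathbb R^d$. We determine its cost on Gaussian instances for *every* class of homogeneous linear separators, in finite or infinite dimension, and for every target and horizon. The answer is a formula in the local Gaussian width. It is tight up to absolute constants, and has an asymptotically exact form for convex classes. It yields a three-halves law: if the best achievable cost has growth exponent $\alpha<2/3$, then the best cost of consistent decisions over an unknown horizon has exponent exactly $3\alpha/2$. We also show that, in high dimension, following the precedents of an expert with small error rate $\eta$ produces a permanent error rate asymptotic to $(3\eta/\pi^2)^{1/3}$.

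Additional Key Words and Phrases: Selective sampling, consistency, precedent, Gaussian width.

## 1 INTRODUCTION

An institution that rules on cases one at a time is expected to have a single explanation for all its rulings. Here are three examples.

**Vignette 1.** *Ines screens listings for an online marketplace. The policy depends on a few dozen of a listing's many thousands of attributes, and she does not know which. She can escalate a listing to the compliance office. Sellers compare notes, so her rulings must all fit one policy.*

**Vignette 2.** *A program accepts or rejects machine parts on the basis of sensor traces, and can call an engineer. A trace is a curve, and ever finer details of it may matter. Nobody knows how long the program will stay in service.*

**Vignette 3.** *A tribunal sends every case not settled by precedent to an appeals panel. The panel is wrong once in a thousand times, and its rulings bind whether they are right or wrong.*

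Banerjee, Halpern and Peters [2] model such situations as selective sampling. They study the moderator $A_{CAL}$, named after Cohn, Atlas and Ladner [7], who asks exactly when earlier decisions fail to determine the answer. For Gaussian instances and all homogeneous linear separators in $\mathbb R^d$, they obtain cost $\Theta(d^{3/2}\log T)$ over $T$ rounds, against a lower bound of $\Omega(d\log T)$ for any moderator. They go on to ask why such a cautious strategy seems unrealistic in practice, and suggest that real hypothesis classes may be much richer. Their proof uses exact face counts for a rotation-invariant random cone, so it covers none of our vignettes.

We analyze $A_{CAL}$ with no assumption of symmetry, convexity or finite dimension on the class (Theorem 1). For convex classes we also find the exact constant (Theorem 2). The exponent $3/2$ turns out to be a general law. For a fixed finite-dimensional class it affects only the coefficient of $\log T$. For richer classes it multiplies the exponent of $T$, and whenever $A_{CAL}$ has sublinear cost, no consistent moderator ignorant of the horizon can do better (Proposition 1 and Theorem 3). Finally, we quantify how precedent amplifies an expert's mistakes (Theorem 4).

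### 1.1 Our model

An instance $X$ is a sequence of independent standard normal features. A *class* $W$ is any set of finitely supported unit vectors in $\ell_2$, with $w$ representing the hypothesis $\operatorname{sign}(w\cdot X)$. The supports need not have a common bound. This covers every subset of the sphere in $\mathbb R^d$ and, after Gram–Schmidt, every countable set of unit vectors in a Hilbert space. A covariance $\Sigma$ is absorbed by replacing $w$ with $\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$. We call $W$ *convex* if $\{\lambda w:\lambda\ge0,\ w\in W\}$ is convex.

The instances $X_1,X_2,\dots$ are independent, and $Y_t=\operatorname{sign}(w^*\cdot X_t)$ for an unknown *target* $w^*\in W$. In round $t$ the moderator, who may be randomized, either classifies $X_t$ or asks for $Y_t$. Its *decision* is its classification or the answer received. As in [2], the cost $C_T$ is the number of requests plus the number of mistakes in the first $T$ rounds.

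A moderator is *consistent* if, almost surely, for each $t$ some $w\in W$ agrees with its first $t$ decisions. It is *horizon-free* if it does not depend on $T$. A horizon-free moderator has *no regret* if $\mathbb E\,C_T=o(T)$ for every target.

Ties can be ignored. For signs $y_i$ and a compact set $S$ of unit vectors in $\mathbb R^d$, the function $\max_{w\in S}\min_{i\le n}y_i\,w\cdot x_i$ is Lipschitz in $(x_1,\dots,x_n)$. From every point it increases at a positive rate in some direction. The gradient of a Lipschitz function vanishes almost everywhere on a level set, so the zero set of this function is null. Hence, almost surely, any labeling realized with weak inequalities by $S$ is realized strictly by every dense subset of $S$. When convenient, we may therefore take $W$ to be countable, or to be an increasing union of compact finite-dimensional classes, convex if $W$ is.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

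## 2 RESULTS

Let $W_n$ be the set of hypotheses that agree with the first $n$ decisions. In round $n+1$, $A_{CAL}$ uses the common label of $W_n$ if there is one, and asks otherwise. Let $q_n$ be the probability that it asks, so that $\mathbb E\,C_T=\sum_{n<T}q_n$.

Write $B(r)=\{w\in W:\|w-w^*\|\le r\}$. The *local Gaussian width* is
$$\omega(r)=\mathbb E\sup_{w\in B(r)}(w-w^*)\cdot X\in[0,\infty].$$
For $t>0$, define
$$\Psi(t)=\Big(\sup_{r\ge0}\big[\omega(r)^2-tr^3\big]\Big)^{1/2},\qquad \psi(t)=\min\{1,\Psi(t)\},$$
and $\rho(t)=\sup\{r\ge0:\omega(r)^2\ge tr^3\}$. If $\omega(2)=\infty$, then $\psi\equiv1$. Otherwise, since $\omega$ is nondecreasing,
$$\Psi(t)^2\le\omega(\rho(t))^2=t\rho(t)^3.\tag{1}$$

### 2.1 Bounds on cost

Our main result is the following.

**Theorem 1.** For every class $W$, every target $w^*\in W$ and every $T\ge1$, the cost of $A_{CAL}$ satisfies
$$c\sum_{t=1}^T\psi(t)\ \le\ \mathbb E\,C_T\ \le\ C\Big(1+\sum_{t=1}^T\psi(t)\Big).$$

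Informally, each round removes about $r^3$ from the squared width of the hypotheses surviving in $B(r)$, and the probability of asking is about the width that remains. The proof is in Section 5.1. Standard width estimates give the following examples, where $r\le1$ in the middle column unless another value is shown.

| Class | Width | Order of $\mathbb E\,C_T$ |
|---|---|---|
| All unit vectors in $\mathbb R^d$, $d\ge2$ | $\omega(r)^2\asymp dr^2$ | $d^{3/2}\log(1+T/d^{3/2})$ |
| $k$-sparse vectors, with a $k/2$-sparse target | $\omega(r)^2\asymp Dr^2$, where $D=k\log(ed/k)$ | $D^{3/2}\log(1+T/D^{3/2})$ |
| $\{\pm d^{-1/2}\}^d$ | $\omega(r)^2\le Cdr^3$ and $\omega(2)^2\asymp d$ | $\min\{T,d\}$ |
| $w\propto e_0+\sum_{j\ge1}v_je_j$ with $\sum j^\beta v_j^2\le1$, target $e_0$, fixed $\beta>1$ | $\omega(r)^2\asymp r^{2-2/\beta}$ | $T^{3/(\beta+2)}$ |

The first row gives the bound of [2] for all $d$ and $T$ at once. The last row is the Gaussian model of a kernel class with eigenvalues $j^{-\beta}$. For $\beta\le1$ its width is infinite and the cost is $\Theta(T)$.

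For convex classes the informal accounting is exact.

**Theorem 2.** Along any sequence of convex classes, targets and integers $n$ with $n\rho(n)\to\infty$ and $n\rho(n)^3\to0$,
$$q_n=(1+o(1))\sqrt{\frac2\pi\,\sup_{r\ge0}\Big[\omega(r)^2-\frac{2}{3\pi}\,nr^3\Big]}.$$

For the whole sphere, the conditions say that $d\to\infty$ and $n/d^{3/2}\to\infty$, and the formula becomes $nq_n\sim\sqrt{2\pi/3}\,d^{3/2}$. This is Kabluchko's constant [15], on which the analysis in [2] rests.

### 2.2 The price of consistency

A consistent moderator is allowed to make mistakes, so it might hope to ask less often than $A_{CAL}$. The next proposition shows that it cannot. Theorem 1 therefore describes the cost of consistency itself, target by target.

**Proposition 1.** *Suppose that $A_{CAL}$ has no regret on $W$. Then every consistent, horizon-free moderator $A$ with no regret almost surely asks whenever $A_{CAL}$ does.*

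*Proof.* Fix a target and put $Z_i=Y_iX_i$. By Theorem 1, $\psi(t)\to0$. Thus $\omega(2)<\infty$, and $\omega(r)\to0$ as $r\to0$.

Suppose that $A$ errs in round $n$ with positive probability. As $r\downarrow0$, the quantity $\sup_{B(r)}|(w-w^*)\cdot X_n|$ decreases to $0$ almost surely. So for some $r>0$ there is an event $E$ of positive probability on which $A$ errs in round $n$ while every $w\in B(r)$ has $w\cdot Z_n>0$. On $E$, any hypothesis that explains the first $T\ge n$ decisions lies outside $B(r)$.

Let $f_w(Z)=\min\{1,(w\cdot Z)_-\}$. Outside $B(r)$ we have $\mathbb E f_w\ge c_r>0$, since the mean is a positive continuous function of $\|w-w^*\|\in[r,2]$. If $w$ explains the decisions, then $A$ has made at least $\sum_{i\le T}f_w(Z_i)$ mistakes. Symmetrization and contraction, recalled in Section 5, give
$$\mathbb E\sup_{w\in W}\sum_{i\le T}\big(\mathbb Ef_w-f_w(Z_i)\big)\le2\omega(2)\sqrt T.$$
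The supremum is nonnegative because $f_{w^*}=0$. Hence $\mathbb E\,C_T\ge\Pr(E)c_rT-2\omega(2)\sqrt T$, a contradiction. So $A$ almost surely makes no mistakes, whatever the target.

Now suppose that $A$ classifies an undetermined $X_n$ with positive probability. By countability, there is a fixed $w$ such that, with positive probability, this happens while $w$ first disagrees with $w^*$ in round $n$. On that event $A$ acts identically through round $n$ under the targets $w$ and $w^*$. It therefore errs under one of them, which is impossible. □

The *exponent* of a function $F(T)$ is $\limsup_{T\to\infty}\log(1+F(T))/\log T$. Let $\alpha$ be the exponent of the unconstrained optimum $\inf_A\sup_{w^*}\mathbb E\,C_T$, where $A$ may depend on $T$ and need not be consistent.

**Theorem 3.** For every class $W$, with expected costs taken in the worst case over targets, the following hold.

1. The cost of $A_{CAL}$ has exponent $\min\{1,3\alpha/2\}$.
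2. If $\alpha<2/3$, every consistent horizon-free moderator has exponent at least $3\alpha/2$.
3. Exponent $\alpha$ is attained by consistent moderators that know $T$, and by a horizon-free moderator that need not be consistent.

Thus neither consistency nor ignorance of the horizon changes the exponent, but together they multiply it by $3/2$. For the kernel class with $\beta=2$, the two exponents are $1/2$ and $3/4$. The proof is in Appendix A.

### 2.3 Fallible experts

Now suppose that each $Y_t$ is flipped independently with probability $\eta$. The moderator $A_{CAL}$ is still well defined and consistent, because it asks only when both answers fit its record.

**Theorem 4.** Consider a sequence of convex classes of finite width, targets and noise rates with $\eta\to0$ and $\omega(\eta^{1/3})\to\infty$. Suppose that $\omega(x\eta^{1/3})/\omega(\eta^{1/3})\to x^\gamma$ for all $x>0$, where $0<\gamma\le1$. With probability tending to $1$, there is a round after which every hypothesis agreeing with the decisions of $A_{CAL}$ differs from the target on a fraction
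$$(1+o(1))\Big(\frac{3\gamma\,\eta}{(3-2\gamma)\pi^2}\Big)^{1/3}$$
of instances.

For the whole sphere with $d\eta^{2/3}\to\infty$, we have $\gamma=1$ and the fraction is asymptotic to $(3\eta/\pi^2)^{1/3}$. At the error rate of Vignette 3, this expression is about $6.7\%$.

## 3 RELATED WORK

The closest work is [2], from which we take the model and the question. El-Yaniv and Wiener [11] showed that abstaining exactly on undetermined instances is optimal among selective classifiers that never err. The last paragraph of the proof of Proposition 1 is that argument. Wiener, Hanneke and El-Yaniv [21] characterize the label complexity of CAL, up to logarithmic factors, by the version space compression set size, and Hanneke [14] sharpens these bounds. That size is a random quantity which must itself be estimated for each class. Bounds in terms of the disagreement coefficient and VC dimension are more explicit, but are not tight in general and give nothing for our kernel example. The moderator in Theorem 3(3) uses the margin idea of Balcan, Broder and Zhang [1].

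The ratio of a squared local width to a cubed radius is familiar from random hyperplane tessellations. It appears in the upper bounds of Oymak and Recht [17]. Dirksen, Mendelson and Stollenwerk [8] show that it is necessary for uniform tessellations of convex bodies; see also [9] for the sphere. These papers concern the preservation of distances, whereas we need the probability that a fresh hyperplane cuts the target's cell. Our upper bound uses standard tools of the same kind. Our lower bound must also cover nonconvex classes, and rests on a rotation argument (Lemma 1). For sets with nonnegative inner products, Neeman's multidimensional noise stability theorem [16] offers another route to survival estimates of this type.

The form of $\Psi$ resembles Chatterjee's variational formula for least squares under a convex constraint [5]. Theorems 2 and 4 use Gordon's comparison inequality [12] and its convex converse [19]. For the whole sphere, the threshold at which noisy Gaussian data cease to be separable was found for logistic noise by Candès and Sur [4]. Cube-root rates also occur in upper bounds for interpolating one-bit measurements [6].

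On the legal side, Talley [18] discusses whether precedent can entrench mistakes, and Dutz, Shao, Blum and Cohen [10] give a learning model of strategic litigation. Gupta and Kamble [13] show that a different requirement, treating similar individuals alike across time, can force linear regret.

## 4 DISCUSSION

The results support the suggestion in [2] that richness of the class is what makes constant deference impractical. They also show that the expense is not a defect of one algorithm. Under the hypothesis of Proposition 1, a single mistake excludes a whole neighborhood of the target forever, so a moderator with no deadline can take no risk at all.

Three questions remain open here.

1. Our arguments use Gaussian instances and separators through the origin. We do not know the right formula for general log-concave distributions.
2. When $A_{CAL}$ has linear cost, Proposition 1 does not apply, and we have not determined the best consistent horizon-free moderator.
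3. Theorem 4 concerns a moderator who accepts every answer. One who may disregard implausible answers could do better.

We make no claim about computation. For a nonconvex class, deciding whether an instance is determined may be hard.

## 5 PROOFS

We use the following standard facts [3, 20].

- *Gaussian concentration.* An $r$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2r^2/2}$ and $\operatorname{Var}F\le r^2$.
- *Symmetrization and contraction.* For i.i.d. $Z_i$, independent random signs $\epsilon_i$ and a $1$-Lipschitz function $\phi$,
$$\mathbb E\sup_f\sum_i\big[\mathbb E\phi(f(Z_i))-\phi(f(Z_i))\big]\le2\,\mathbb E\sup_f\sum_i\epsilon_if(Z_i).$$
- *Efron–Stein.* If $F$ is a function of independent inputs and $F^{(i)}$ is obtained by resampling the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F^{(i)}-F)_+^2$.

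Write $Z_i=Y_iX_i=s_iw^*+g_i$. Here $g_i$ is standard Gaussian on the orthogonal complement of $w^*$ and is independent of $s_i$. Without noise, $s_i$ is the absolute value of a standard normal. Let $w_\perp$ be the component of $w$ orthogonal to $w^*$. If $\delta=\|w-w^*\|$, then
$$w\cdot Z_i=(1-\delta^2/2)s_i+w_\perp\cdot g_i,\qquad\|w_\perp\|=\delta\sqrt{1-\delta^2/4}.\tag{2}$$

For a set $V$ of vectors, let $\ell(V)=\mathbb E\sup_{v\in V\cup\{0\}}v\cdot g$, with $g$ standard Gaussian. Put $V_r=\{w_\perp:w\in B(r)\}$. Since $w-w^*=w_\perp-(\delta^2/2)w^*$,
$$\ell(V_r)\le\omega(r)\le\ell(V_r)+\min\{r,2\}^2/5.\tag{3}$$
Also $\ell(V)\ge\|v\|/\sqrt{2\pi}\ge\|v\|/3$ for each $v\in V$. Likewise, $\omega(r)\ge\|w-w^*\|/3$ for each $w\in B(r)$.

### 5.1 Asking for advice in an arbitrary class

The lower bound rests on the fact that a random cut removes a bounded amount of squared width, however large or irregular the set.

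**Lemma 1.** *Let $V$ be a finite set of vectors of norm at most $r$, let $a\in\mathbb R$, and let $V'=\{v\in V:v\cdot g'\ge a\}$ with $g'$ standard Gaussian. Then*
$$\mathbb E\big[\ell(V)^2-\ell(V')^2\big]\le C(r+a_+)^2\exp\big(-a_-^2/(4r^2)\big).$$

*Proof.* By scaling, take $r=1$. We may assume that $L:=\ell(V)>0$. Let $g$ be an independent copy of $g'$. For $0\le b\le L/2$, put $\theta=\arcsin(b/L)$ and
$$g_\theta=g\cos\theta+g'\sin\theta,\qquad g'_\theta=-g\sin\theta+g'\cos\theta.$$
These are independent standard Gaussians. Let $v_b$ maximize $v\cdot g_\theta$ over $V\cup\{0\}$, and put $x_b=v_b\cdot g$ and $y_b=v_b\cdot g'$. Then
$$y_b=(v_b\cdot g_\theta)\sin\theta+(v_b\cdot g'_\theta)\cos\theta.$$
The first inner product is a $1$-Lipschitz function of $g_\theta$ with mean $L$. Given $g_\theta$, the second is a centered normal of variance at most $1$. Hence $\mathbb Ee^{\lambda(y_b-b)}\le e^{\lambda^2/2}$ for all $\lambda$, so
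$$\Pr(y_b<a)\le e^{-(b-a)_+^2/2},\qquad\|y_b-b\|_{L^2}\le1.\tag{4}$$
Comparing $v_b$ with $v_0$ in the direction $g_\theta$ gives
$$x_0-x_b\le(y_b-y_0)\tan\theta\le\frac{2b}L|y_b-y_0|.$$

Let $\Delta=x_0-\max_{v\in V'\cup\{0\}}v\cdot g$. Then $0\le\Delta\le x_0$ and $\mathbb E[\Delta\mid g']=L-\ell(V')$. If $y_b\ge a$, then $v_b\in V'\cup\{0\}$, and so $\Delta\le x_0-x_b$.

Set $b_0=0$ and $b_j=2^{j-1}$ for $j\ge1$. Let $J$ be the last index with $b_J\le L/2$. Considering the first $j\le J$, if any, with $y_{b_j}\ge a$, we get
$$\Delta\le\sum_{j=1}^J\mathbb 1_{\{y_{b_{j-1}}<a\}}\frac{2b_j}L|y_{b_j}-y_0|+\mathbb 1_{\{y_{b_J}<a\}}x_0.$$
We have $\|y_{b_j}-y_0\|_{L^2}\le b_j+2\le3b_j$ and $L\|x_0\|_{L^2}\le L(L+1)\le6b_{J+1}^2$. By Cauchy–Schwarz and (4),
$$L\,\mathbb E\Delta\le6\sum_{j\ge1}b_j^2\,e^{-(b_{j-1}-a)_+^2/4}.$$
If $a\le0$, the sum is at most $Ce^{-a^2/4}$. If $a>0$, the terms with $b_{j-1}\le2a$ contribute at most $C(1+a)^2$, and the others at most $C$. Finally, $L^2-\ell(V')^2\le2L(L-\ell(V'))$. □

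For the upper bound, we show that hypotheses outside $B(\rho(t))$ are eliminated in $O(t)$ rounds.

**Lemma 2.** *There is an absolute constant $K\ge1$ such that, for all $t>0$ and $n\ge0$,*
$$\Pr\big(W_n\not\subseteq B(\rho(t))\big)\le2^{-\lfloor n/(Kt)\rfloor}.$$

*Proof.* Every hypothesis outside $B(\rho(t))$ lies in a shell $S_r=B(r)\setminus B(r/2)$ with $r\in\{2,1,1/2,\dots\}$ and $r>\rho(t)$. If such a shell is nonempty, then
$$r/6\le\omega(r)<\sqrt{tr^3},$$
and in particular $r>1/(36t)$. So we may assume that $t>1/72$.

For $w\in S_r$, let $f_w(Z)=(w\cdot Z)_-\mathbb 1_{\{s\le r\}}$. By (2), $\mathbb Ef_w^2\le4r^3$. We also have $\mathbb Ef_w\ge cr^2$. Indeed, if $\|w-w^*\|\le\sqrt3$, then $\|w_\perp\|\ge r/4$ and $f_w\ge(-w_\perp\cdot g-r)_+\mathbb 1_{\{s\le r\}}$. Otherwise $r=2$, the coefficient of $s$ in (2) is at most $-1/2$, and Jensen's inequality gives $\mathbb Ef_w\ge\mathbb E[s\mathbb 1_{\{s\le2\}}]/2$.

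Fix a finite $S\subseteq S_r$ and let $\Lambda=\min_{w\in S}\sum_{i\le n}f_w(Z_i)$. The expected number of $i\le n$ with $s_i\le r$ is at most $nr$. Symmetrization, contraction, (2) and (3) therefore give
$$\mathbb E\Lambda\ge cnr^2-2\sqrt{nr}\,(\omega(r)+r)\ge cnr^2-14r^2\sqrt{nt}.$$
This is at least $cnr^2/2$ when $n\ge K_0t$, for a large absolute constant $K_0$.

Replacing $Z_i$ by an independent copy $Z_i'$ increases $\Lambda$ by at most $f_{\hat w}(Z_i')$, where $\hat w$ is the original minimizer. Since $\hat w$ is independent of $Z_i'$, Efron–Stein gives $\operatorname{Var}\Lambda\le4nr^3$. If $W_n$ meets $S$, then $\Lambda=0$. By Chebyshev's inequality this has probability at most $C/(nr)$.

Let $S$ increase to $S_r$, and sum over dyadic $r>1/(36t)$. This gives $\Pr(W_n\not\subseteq B(\rho(t)))\le Ct/n\le1/2$ for $n\ge K_0t$, after enlarging $K_0$. Now apply this bound to disjoint blocks of $\lceil K_0t\rceil\le(K_0+72)t$ rounds. □

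*Proof of Theorem 1.* We begin with the lower bound. Fix $t\ge1$ and $r>0$ with $\omega(r)^2>tr^3$. If there is no such $r$, then $\psi(t)=0$. By (3), $\ell(V_r)\ge\omega(r)/2$. So there is a finite $U_0\subseteq V_r$ whose width $L=\ell(U_0)$ satisfies
$$L^2\ge tr^3/9,\qquad L\ge\min\{1,\omega(r)\}/3.$$

Let $a_i=-s_i/2$ if $r\le1$, and $a_i=s_i$ if $r>1$. Define $U_i=\{u\in U_{i-1}:u\cdot g_i\ge a_i\}$. By (2), almost surely every element of $U_n$ equals $w_\perp$ for some $w\in W_n$.

Apply Lemma 1 conditionally on $U_{i-1}$ and $s_i$. If $r\le1$, the expected loss of squared width in one round is at most $Cr^2\,\mathbb Ee^{-s^2/(16r^2)}\le Cr^3$. If $r>1$, it is at most $C\,\mathbb E(r+s)^2\le Cr^3$. Hence there is an absolute integer $K_1\ge2$ such that
$$\mathbb E\,\ell(U_n)^2\ge L^2-Cnr^3\ge L^2/2\qquad\text{whenever }n\le t/K_1.\tag{5}$$

Condition on $U_n$, and let $M=\max_{u\in U_n\cup\{0\}}(-u\cdot g_{n+1})$. By (2), $A_{CAL}$ asks in round $n+1$ if $s_{n+1}<M$. The nonnegative variable $M$ has mean $\ell(U_n)$, and its variance is at most $\max_u\|u\|^2\le9\ell(U_n)^2$. By the Paley–Zygmund inequality, $\Pr(M\ge\ell(U_n)/2)\ge1/40$. Since $s_{n+1}$ is independent of $M$ and $\ell(U_n)\le L$, we obtain from (5)
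$$q_n\ge c\,\mathbb E\min\{1,\ell(U_n)\}\ge c\min\{1,L\}\frac{\mathbb E\,\ell(U_n)^2}{L^2}\ge c\min\{1,\omega(r)\}.$$
Taking the supremum over $r$ gives $q_{\lfloor t/K_1\rfloor}\ge c\psi(t)$. Now sum over $t\le T$. Each index on the left is less than $T$ and occurs at most $K_1$ times, which proves the lower bound.

For the upper bound we may assume that $\omega(2)<\infty$. Let $Q_n$ be the conditional probability of asking in round $n+1$, given the first $n$ rounds. If $W_n\subseteq B(r)$ with $r\le1$, a request requires $s_{n+1}/2\le\sup_{u\in V_r}(-u\cdot g_{n+1})$. The density of $s_{n+1}$ is at most $1$, so
$$Q_n\le2\omega(r).\tag{6}$$

Let $N_t$ be the first $n$ with $W_n\subseteq B(\rho(2t))$. It is nondecreasing in $t$, and Lemma 2 gives $\mathbb EN_t\le Ct$ for $t\ge1$. For $r=\rho(2t)$, equation (1) gives $\Psi(t)^2\ge\omega(r)^2/2=tr^3$. Thus $Q_n\le3\psi(t)$ for $n\ge N_t$: this follows from (6) if $r\le1$, and from $\psi(t)=1$ otherwise. Since $\psi$ is nonincreasing,
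$$Q_n\le\mathbb 1_{\{n<N_1\}}+3\psi(T)+3\sum_{t=1}^{T-1}\big(\psi(t)-\psi(t+1)\big)\mathbb 1_{\{n<N_{t+1}\}}.$$
Summing over $n<T$ and taking expectations,
$$\mathbb E\,C_T\le C\Big(1+T\psi(T)+\sum_{t=1}^{T-1}t\big(\psi(t)-\psi(t+1)\big)\Big)=C\Big(1+\sum_{t=1}^T\psi(t)\Big).\qquad\square$$

### 5.2 Convex classes

Let $W$ be convex, and put $\kappa=2/(3\pi)$. Represent a hypothesis with $w\cdot w^*>0$ by $v=-w_\perp/(w\cdot w^*)$. Then $\|v\|$ is the tangent of its angle to $w^*$, and it fits the $i$th label when $v\cdot g_i\le s_i$. This remains true with noise, where $s_i$ is negative for a flipped label.

These vectors form a convex set $\mathcal K$ containing $0$. Let $\mathcal K_r=\{v\in\mathcal K:\|v\|\le r\}$. For $r\le1$, convexity gives $-V_r\subseteq\mathcal K_r$. Conversely, each element of $\mathcal K_r$ is an element of $-V_r$ multiplied by a factor between $1$ and $(1-r^2/2)^{-1}$. Hence
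$$\ell(V_r)\le\ell(\mathcal K_r)\le\ell(V_r)/(1-r^2/2).\tag{7}$$

We use the following case of the Gaussian min-max theorem.

**Proposition 2** ([12, 19]). *Let $S\subset\mathbb R^k$ and $P\subset\mathbb R^m$ be compact, and let $z\in\mathbb R^m$. Let $G\in\mathbb R^{m\times k}$, $h\in\mathbb R^m$ and $g\in\mathbb R^k$ have independent standard normal entries. Put*
$$\Phi=\min_{v\in S}\max_{\lambda\in P}\lambda\cdot(Gv-z),\qquad\Phi'=\min_{v\in S}\max_{\lambda\in P}\big[\lambda\cdot(\|v\|h-z)-\|\lambda\|\,g\cdot v\big].$$
*Then $\Pr(\Phi\le0)\le2\Pr(\Phi'\le0)$. If $S$ and $P$ are convex, then also $\Pr(\Phi>0)\le2\Pr(\Phi'\ge0)$.*

Take $P$ to be the probability simplex, so that $\Phi\le0$ exactly when $Gv\le z$ has a solution in $S$. Let $D(r)=\|(rh-z)_+\|$ and $M_S=\sup_{v\in S}g\cdot v$. Suppose that all norms in $S$ lie in $[r_1,r_2]$.

If $\min_{[r_1,r_2]}D>(M_S)_+$, choosing $\lambda$ proportional to $(\|v\|h-z)_+$ shows that $\Phi'>0$. If $M_S>\max_{[r_1,r_2]}D$, choosing $v$ to attain $M_S$ shows that $\Phi'<0$. Therefore
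$$\Pr(\exists v\in S:Gv\le z)\le2\Pr\Big((M_S)_+\ge\min_{[r_1,r_2]}D\Big),\tag{8}$$
and, for convex $S$,
$$\Pr(\nexists v\in S:Gv\le z)\le2\Pr\Big(M_S\le\max_{[r_1,r_2]}D\Big).\tag{9}$$
Both bounds pass to increasing unions of such finite-dimensional sets.

**Lemma 3.** *Consider a sequence of convex classes, targets, integers $n$ and scales $\rho\to0$ with $n\rho\to\infty$. Put $\sigma=\sqrt{n\rho^3}$, and suppose that $\omega(x\rho)/\sigma\to\varphi(x)<\infty$ for all $x>0$. Let the noise rate be $\nu\rho^3$, where either $\nu=0$, or $\nu=1$ and $\sigma\to\infty$.*

*Fix $\mu\ge0$. Let $F$ be the set of $v\in\mathcal K$ that fit $Y_1,\dots,Y_n$ and, if $\mu>0$, also satisfy $v\cdot g_{n+1}\ge\mu\sigma$. Define*
$$\Gamma(x)=\varphi(x)^2-\kappa x^3-\nu-\mu^2.$$
*Each of the following holds with probability tending to $1$.*

1. *If $\Gamma(x)>0$, then $F$ meets $\mathcal K_{x\rho}$.*
2. *If $0\le x_1<x_2$ and $\sup_{(x_1,x_2]}\Gamma<0$, then no $v\in F$ has $\|v\|/\rho\in[x_1,x_2]$.*

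*Proof.* Condition on the $s_i$. We use (8) and (9) with rows $g_i$ and $z_i=s_i$ for $i\le n$. If $\mu>0$, we add the row $-g_{n+1}$ with $z_{n+1}=-\mu\sigma$.

Since $\rho/\sigma\to0$, equations (3) and (7) and Gaussian concentration give
$$M_{\mathcal K_{x\rho}}/\sigma\to\varphi(x)\quad\text{in probability.}\tag{10}$$
We claim that, uniformly for $x$ in any bounded subset of $[0,\infty)$,
$$D(x\rho)^2/\sigma^2\to\kappa x^3+\nu+\mu^2\quad\text{in probability.}\tag{11}$$

For an unflipped label, as $r\to0$,
$$\mathbb E(rh_i-s_i)_+^2\sim\sqrt{2/\pi}\;r^3\,\mathbb E(h_i)_+^3/3=\kappa r^3,\qquad\mathbb E(rh_i-s_i)_+^4\le Cr^5.$$
As $n\rho\to\infty$, Chebyshev's inequality shows that these rows contribute $\kappa x^3$ to the limit. Their contribution is monotone in $x$, so the convergence is uniform on bounded sets.

If $\nu=1$, there are $(1+o(1))\sigma^2$ flipped rows, in probability. Over these rows, the norm of $(rh-z)_+$ differs from $(\sum s_i^2)^{1/2}$ by at most $r(\sum h_i^2)^{1/2}$. They therefore contribute $1$. The added row contributes $\mu^2$, because $\rho/\sigma\to0$. This proves (11).

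Part 1 follows from (9), (10) and (11) with $S=\mathcal K_{x\rho}$. For part 2, divide $[x_1,x_2]$ into finitely many intervals $[x',x'']$ so short that $\varphi(x'')^2<\kappa x'^3+\nu+\mu^2$. Apply (8) to each set $S=\{v\in\mathcal K:x'\rho\le\|v\|\le x''\rho\}$, using $(M_S)_+\le M_{\mathcal K_{x''\rho}}$. □

*Proof of Theorem 2.* Put $\rho=\rho(n)$ and $\sigma=\omega(\rho)=\sqrt{n\rho^3}$. The hypotheses give $\rho\to0$, $\sigma\to0$ and $\sigma/\rho\to\infty$. They exclude $W=\{\pm w^*\}$, for which $\rho(n)=0$.

We first show that
$$\omega(R)\le4(R/r)\,\omega(r)\qquad\text{for }0<r\le1,\ R\ge r.\tag{12}$$
This is trivial if $W=B(r)$. Otherwise convexity provides a hypothesis at distance exactly $r$, so $\omega(r)\ge r/3$. Moving hypotheses along arcs toward $w^*$ shows that every element of $V_R$ is $\lambda u$ with $u\in V_r$ and $0\le\lambda\le2R/r$. By (3), $\omega(R)\le(2R/r)\omega(r)+2R/5$, and (12) follows.

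By (1) and (12), $\rho(n/y)\le16y\rho$ for $y\ge1$. Lemma 2 then gives, for integers $j\ge1$,
$$\Pr\big(W_n\not\subseteq B(16Kj\rho)\big)\le2^{-j}.\tag{13}$$
If $W_n\subseteq B(R)$ with $R\ge\rho$, then $Q_n\le8\sigma R/\rho$. For $R\le1$ this follows from (6) and (12), and for $R>1$ the bound eventually exceeds $1$. With (13), this gives $\|Q_n\|_{L^2}\le C\sigma$.

The functions $x\mapsto\omega(x\rho)/\sigma$ are nondecreasing and bounded by $4\max\{1,x\}$. By Helly's selection theorem, it suffices to treat a subsequence along which they converge pointwise to some $\varphi$. Let
$$\mu_*^2=\sup_{x>0}\big[\varphi(x)^2-\kappa x^3\big]\ge1-\kappa.$$
Only $x\le16/\kappa$ matters, both here and in the corresponding supremum for $\Psi(\kappa n)^2/\sigma^2$. By monotonicity, a fine finite grid approximates all these suprema uniformly. Hence $\Psi(\kappa n)/\sigma\to\mu_*$.

Fix $J\ge16/\kappa$. Let $M$ be the supremum of $v\cdot g_{n+1}$ over those $v\in\mathcal K_{J\rho}$ that fit the first $n$ labels. Lemma 3, with $\nu=0$ and $\mu$ on either side of $\mu_*$, shows that $M/\sigma\to\mu_*$ in probability. These variables are bounded in $L^2$, since $0\le M\le\sup_{\mathcal K_{J\rho}}v\cdot g_{n+1}$. The density of $s_{n+1}$ is bounded and tends to $\sqrt{2/\pi}$ at zero. As $\sigma\to0$, it follows that
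$$\Pr(s_{n+1}<M)/\sigma\to\sqrt{2/\pi}\,\mu_*.$$

The event $s_{n+1}<M$ forces a request. For small $\rho$, there is almost surely no other request when $W_n\subseteq B(J\rho/2)$. By Cauchy–Schwarz,
$$0\le q_n-\Pr(s_{n+1}<M)\le C\sigma\Pr\big(W_n\not\subseteq B(J\rho/2)\big)^{1/2}.$$
Letting $J\to\infty$ and using (13), we conclude that $q_n\sim\sqrt{2/\pi}\,\Psi(\kappa n)$. □

*Proof of Theorem 4.* Put $\rho=\eta^{1/3}$. The function $u(x)=x^{2\gamma}/(\kappa x^3+1)$ increases strictly up to
$$x_*=\Big(\frac{3\pi\gamma}{3-2\gamma}\Big)^{1/3}$$
and decreases strictly afterwards. Fix $0<\varepsilon<x_*$, and choose $\tau$ strictly between $\max\{u(x_*-\varepsilon),u(x_*+\varepsilon)\}$ and $u(x_*)$.

Let $n=\lfloor\tau\omega(\rho)^2/\eta\rfloor$. Lemma 3 applies with $\nu=1$, $\mu=0$ and $\varphi(x)^2=x^{2\gamma}/\tau$, so that
$$\Gamma(x)=(\kappa x^3+1)\big(u(x)/\tau-1\big).$$
With probability tending to $1$, some hypothesis with $\|v\|\le x_*\rho$ fits all $n$ noisy labels, and none does with $\|v\|/\rho$ in $[0,x_*-\varepsilon]$ or $[x_*+\varepsilon,x_*+2\varepsilon]$.

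Almost surely the first hypothesis can be taken to fit strictly. It is then joined to any other fitting hypothesis by an arc of fitting hypotheses, and this arc cannot cross the second excluded range. So every hypothesis that fits $Y_1,\dots,Y_n$ has $\|v\|/\rho\in(x_*-\varepsilon,x_*+\varepsilon)$.

On this event the first $n$ decisions of $A_{CAL}$ are $Y_1,\dots,Y_n$. Indeed, by induction, a hypothesis fitting all $n$ labels is never eliminated, so every determined label equals $Y_t$. Thus $W_n$, and every later $W_m$, consists of hypotheses in the stated range. Hypotheses at angle $\theta$ disagree with probability $\theta/\pi$, and $\tan\theta=\|v\|\to0$. Since $\varepsilon$ was arbitrary, the fraction of disagreements is $(1+o(1))x_*\eta^{1/3}/\pi$. □

## A ADDITIONAL PROOFS

*Proof of Theorem 3.* Let $H(r)$ be the logarithm of the largest size of an $r$-separated subset of $W$, and let
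$$p=\limsup_{r\to0}\frac{\log(1+H(r))}{\log(1/r)}\in[0,\infty].$$
We show that $\alpha=p/(1+p)$, read as $1$ if $p=\infty$, and then compute the exponent of $A_{CAL}$. Two hypotheses at distance $\delta$ disagree with probability between $\delta/\pi$ and $\delta/2$. In this proof, constants may depend on $W$ and on the auxiliary exponent $p'$, but not on the target.

*Step 1: $\alpha\ge p/(1+p)$.* Let $0<p'<p$. For arbitrarily small $r$ there is an $r$-separated set of $N=\lceil\exp(r^{-p'})\rceil$ targets. Put $T=\lceil3\pi r^{-1}\log N\rceil$. With probability at least $1-1/N$, these targets give distinct label sequences to $X_1,\dots,X_T$.

Fix such instances and the moderator's random choices. The label sequence can be reconstructed from the list of costly rounds and their labels, by simulating the moderator. So at most $(2T+1)^k$ of the targets incur cost at most $k$. Taking $k=\lfloor\log(N/2)/\log(2T+1)\rfloor$ shows that the average expected cost over the targets is at least $c\log N/\log T$ for small $r$. Hence $\alpha\ge p'/(1+p')$.

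*Step 2: a consistent moderator that knows $T$.* If $p=\infty$ there is nothing to prove, so let $p<p'<\infty$. Then $H(r)\le Cr^{-p'}$ for all $r>0$. For $T\ge2$, put
$$r_n=n^{-1/(1+p')},\qquad R_n=K_2r_n\log T,$$
with $K_2$ a large constant. Fix an $r_n$-net of $W$ of size at most $\exp(Cnr_n)$. Let $\hat w_n$ be a point of the net with the fewest disagreements with the first $n$ decisions.

The moderator asks in round $1$. In round $n+1$, it follows its earlier decisions if they determine $X_{n+1}$. If they do not, it asks when $|\hat w_n\cdot X_{n+1}|\le2R_n\sqrt{\log T}$, and otherwise follows $\hat w_n$. It is consistent by construction.

Define $\tilde w_n$ in the same way from the true labels. It equals $\hat w_n$ until the first mistake. The net point nearest to $w^*$ has error rate at most $r_n/2$. Every net point farther than $R_n$ from $w^*$ has error rate at least $R_n/\pi$. Apply Chernoff bounds at the threshold $nR_n/(2\pi)$ and a union bound over the net. Since $nr_n\ge1$, for large $K_2$ we obtain
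$$\Pr(\|\tilde w_n-w^*\|>R_n)\le2\exp(Cnr_n-cnR_n)\le2T^{-2}.$$
When $\|\tilde w_n-w^*\|\le R_n$, we have $|(\tilde w_n-w^*)\cdot X_{n+1}|\le2R_n\sqrt{\log T}$ except with probability $2T^{-2}$. So the probability of any mistake is at most $4/T$, and
$$\mathbb E\,C_T\le5+\sum_{n=1}^{T-1}2R_n\sqrt{\log T}\le CT^{p'/(1+p')}(\log T)^{3/2}.$$

With Step 1, this proves $\alpha=p/(1+p)$. Choosing a nearly optimal consistent moderator for each $T$ gives the first assertion of part 3. Running such moderators afresh on blocks of lengths $2,4,8,\dots$ gives the second.

*Step 3: the upper bound for $A_{CAL}$.* The exponent is always at most $1$, so suppose that $p<p'<2$. Dudley's inequality [20] gives, for every target,
$$\omega(r)\le C\int_0^r\sqrt{H(\varepsilon)}\,d\varepsilon\le Cr^{1-p'/2}.$$
Thus $\rho(t)\le Ct^{-1/(1+p')}$, and (1) gives $\Psi(t)\le Ct^{\frac{3p'}{2(1+p')}-1}$. By Theorem 1, the exponent is at most $3p'/(2(1+p'))$. Let $p'\downarrow p$.

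*Step 4: the lower bound for $A_{CAL}$.* Sudakov's inequality [20] says that $\omega(r)\ge c\varepsilon\sqrt{\log N}$ if $B(r)$ contains $N$ points that are $\varepsilon$-separated. If some $H(r)$ is infinite, then $\omega(2)=\infty$, and the cost is linear by Theorem 1.

Otherwise, let $0<p'<\min\{p,2\}$. For arbitrarily small $r$, some ball of radius $r$ centered in $W$ contains an $r/2$-separated subset of $W$ of size at least $\exp(r^{-p'})$. If not, we would have $H(r/2)\le H(r)+r^{-p'}$ for all small $r$, which implies $p\le p'$.

Take the center of such a ball as the target. Then $\omega(r)\ge c_0r^{1-p'/2}$ for an absolute constant $c_0>0$. For $T=\lfloor c_0^2r^{-1-p'}/2\rfloor$, it follows that $\psi(T)\ge cr^{1-p'/2}$. Theorem 1 now gives
$$\mathbb E\,C_T\ge cT\psi(T)\ge cT^{\frac{3p'}{2(1+p')}}.$$
Letting $p'\uparrow\min\{p,2\}$ proves part 1.

Finally, suppose that $\alpha<2/3$. By part 1, $A_{CAL}$ has no regret. A consistent horizon-free moderator with exponent below $1$ also has no regret. By Proposition 1 it asks whenever $A_{CAL}$ does, so its exponent is at least $3\alpha/2$. This proves part 2. □
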